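# The Exact Delay Limit of Block Momentum for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Block momentum adds a momentum term to $K$-step model averaging. The nonconvex guarantee of Cong and Liu requires $\eta LK\le(1-\mu)/2$, and it contains an error term that neither more learners nor larger batches reduce. We determine how far this guarantee can be extended. The limit on $\eta LK$ is

$$
T(\mu)=\begin{cases}\dfrac{4(1-\mu)^2}{\mu^2}-1+2\log\dfrac2\mu,&0<\mu\le 2/3,\\[2mm] 2\log\dfrac1{2\mu-1},&2/3\le\mu<1.\end{cases}
$$

Below the limit, the extra term can be removed in every dimension. Above it, a noiseless scalar example keeps the gradient at a fixed fraction of its largest allowed size. The two results locate the critical delay at $T(\mu)/(\eta L)$, up to a number of steps that depends only on $\mu$.

## 1 Introduction

Communication is a major cost of distributed training. In $K$-step averaging (K-AVG) [2], each of $P$ learners takes $K$ stochastic gradient steps before the models are averaged. Block momentum [3] also reuses earlier averaged updates. Variants of it appear in SlowMo [4] and DiLoCo [5]. Users want both a long delay $K$ and a large momentum $\mu$, so it matters which pairs are safe.

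For $K=1$ the method is the heavy ball. On smooth nonconvex objectives, $\eta L<2(1-\mu)$ suffices for its convergence [8]. On strongly convex objectives it can cycle [9, 10], and its convergence region there has a spectral characterization [11]. These results concern one gradient per momentum update. They do not apply to a block of steps, whose displacement need not be a gradient field.

For $K\ge2$, Cong and Liu [1] analyze block momentum under the name M-AVG. Their step size condition implies $\eta LK\le(1-\mu)/2$. Their bound on the average squared gradient contains the term

$$
\frac{L\eta\mu^2K^2M}{(K-1+\delta)(1-\mu)^3},\tag{1}
$$

where $M$ bounds $\|\nabla F\|^2$ and $\delta\in(0,1)$. This term remains even without noise. Wang et al. [4] avoid a gradient bound for sufficiently small steps. Khaled et al. [6] treat convex objectives, under conditions that include $\eta LK\mu/(1-\mu)\le1/16$ at unit outer learning rate. Sharma et al. [7] study instability caused by noise in the block updates. To our knowledge, the worst-case nonconvex boundary has not been determined.

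This paper makes three contributions.

- We construct an objective on which M-AVG fails whenever $\eta L\le1$ and $K\ge T/(\eta L)+T$, where $T=T(\mu)$.
- We prove convergence without the term (1) whenever $K\le T/(\eta L)-C_0T/(1-\mu)^2$, for an absolute constant $C_0$. The Nesterov form has the same limit.
- We show that, as $K\to\infty$ with $\eta LK$ fixed, no linear meta rule can safely amplify the step size more than block momentum does.

The example hides ascent between query points, a standard device in scalar lower bounds (see [14]). The convergence proof follows performance estimation [12, 13] in summing interpolation inequalities, and uses a frequency argument in the spirit of [9]. Its new ingredient is an explicit distribution over pairs of points in consecutive blocks, chosen to be tight on the example.

Section 2 describes the model. Section 3 proves the two theorems and derives their consequences for tuning. Section 4 tabulates the limit.

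**Notations.** Norms of vectors are Euclidean and logarithms are natural. The step size is $\eta$, the batch size is $B$, and the number of meta iterations is $N$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between lines.

## 2 Algorithm and Model

We minimize $F$ over a Euclidean space under the conditions used in [1].

**Assumption 1.**

- $\nabla F$ is $L$-Lipschitz.
- $F\ge F^*$. We write $\Delta=F(w_1)-F^*$.
- $\|\nabla F\|^2\le M$ everywhere.
- Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Algorithm 1 (M-AVG).** Choose $w_1$ and set $v_1=0$. For $n=1,2,\dots$:

1. Each learner starts at $w_n$ and takes $K$ SGD steps with step size $\eta$ and batch size $B$.
2. Let $d_n$ be the average of the $P$ displacements.
3. Set $v_{n+1}=\mu v_n+d_n$ and $w_{n+1}=w_n+v_{n+1}$.

The *Nesterov form* uses $w_{n+1}=w_n+d_n+\mu v_{n+1}$ instead. More generally, a *linear meta rule* is

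$$
w_{n+1}=w_n+\sum_{i\le n}\alpha_{n,i}d_i
$$

with real coefficients fixed in advance. Its *gain* is $\liminf_n\sum_i\alpha_{n,i}$. Both forms of M-AVG have gain $1/(1-\mu)$.

For $\mu\in(0,1)$, define

$$
\beta=1-\mu,\quad c=\frac\mu\beta,\quad r=\max\Big\{1,\frac{2\beta}\mu\Big\},\quad a=\mu-\frac\beta r,\quad\tau=\log\frac1a .
$$

There are two cases:

- If $\mu\le2/3$, then $a=1/(r+2)$, $\beta=r/(r+2)$ and $cr=2$.
- If $\mu\ge2/3$, then $r=1$ and $a=1-2\beta$.

In both cases $T=T(\mu)=r^2-1+2\tau$, and

$$
1-a=\frac{\beta(r+1)}r,\quad c(1-a)-a=\frac1r,\quad r^2+1-2a=\beta(r+1)^2,\quad a(r+2)\ge1.\tag{2}
$$

The function $T(\mu)$ is continuous and decreases strictly from $\infty$ to $0$.

## 3 Main Results

### 3.1 Non-convergence of M-AVG

We begin with the example.

**Theorem 1.** *Let $\mu\in(0,1)$, $L,M>0$, $0<\eta L\le1$ and*

$$
K\ge\frac T{\eta L}+T .
$$

*For every linear meta rule with gain at least $1/(1-\mu)$, there is an $F:\mathbb R\to\mathbb R$ satisfying Assumption 1 with $\sigma=0$ such that, for all $P$ and $B$,*

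$$
|F'(w_n)|^2=(a/r)^2M\qquad\text{for all sufficiently large }n.
$$

**Remark.** For $\mu\ge2/3$ this error is $(2\mu-1)^2M$. At $\mu=0.9$ it is $64\%$ of the trivial bound $M$.

*Proof.* Write $F(w)=(\xi^2/L)f(Lw/\xi)$ with $\xi=\sqrt M/r$. It suffices to construct a function $f$ that is bounded below and has a 1-Lipschitz derivative with $|f'|\le r$. The step size on $f$ is $h=\eta L$.

*One cell.* Let $S(x)=\min\{x,1,r^2+1-x\}$. A *cell* is a function on $[0,(r+1)^2]$ with derivative

$$
\begin{cases}-S(x),&0\le x\le r^2+1,\\ \min\{x-r^2-1,\ (r+1)^2-x\},&r^2+1\le x\le(r+1)^2.\end{cases}
$$

It falls by $r^2$ and then rises by $r^2$. Its derivative is 1-Lipschitz, is bounded by $r$, and vanishes at both ends.

Run gradient descent on the cell from $x_0=a$, so that $x_{k+1}=x_k+hS(x_k)$. Since $h\le1$, the iterates are nondecreasing and stay in $[a,r^2+1]$.

Suppose $x_K\le r^2+1-a$. On $(x_k,x_{k+1})$ we have $S<(1+h)S(x_k)$. Therefore

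$$
T=\int_a^{r^2+1-a}\frac{dx}{S(x)}\ge\int_{x_0}^{x_K}\frac{dx}{S(x)}>\frac{Kh}{1+h}\ge T,
$$

a contradiction. By (2), the displacement $d=x_K-a$ thus satisfies

$$
\beta(r+1)^2<d\le r^2+1-a .
$$

*Placing the cells.* Let $(w_n)$ be the sequence that the meta rule produces when every $d_n$ equals $d$. The gain condition gives $w_{n+1}-w_n\ge(r+1)^2$ for all large $n$. Choose $n_0$ so that this holds for $n\ge n_0$ and $w_{n_0}=\max_{n\le n_0}w_n$. Define $f$ as follows.

- For each $n>n_0$, place a cell with left end $w_n-a$. Keep $f$ constant between consecutive cells.
- On $(-\infty,w_{n_0}+d]$, set $f'=-d/(hK)$, which lies in $[-1,0)$.
- On $[w_{n_0}+d,\ w_{n_0+1}-a]$, interpolate $f'$ linearly to zero. This interval has length at least $(r+1)^2-d-a\ge2$.

Then $f$ has the required properties. A block started at any $w_n$ has displacement exactly $d$, so by induction the algorithm generates $(w_n)$. Finally, $f'(w_n)=-a$ for $n>n_0$. ∎

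### 3.2 Convergence of M-AVG

We next show that no objective, in any dimension, causes failure much earlier.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Under Assumption 1, let $\mu\in(0,1)$ and*

$$
K\le\frac T{\eta L}-\frac{C_0T}{(1-\mu)^2}.
$$

*Put $\varepsilon=1-\eta LK/T$. Then both forms of M-AVG satisfy, for every $N$,*

$$
\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(w_n)\|^2\le\frac{CT\Delta}{\varepsilon\beta^2\eta KN}+\frac{CT^2\sigma^2}{\varepsilon^2\beta^6KB}\Big(\frac1{\sqrt P}+e^{\eta LK}-1\Big)^2.\tag{3}
$$

**Remark.** The proof does not use $M$. The sharp part of the theorem is the leading term $T/(\eta L)$ in the range of $K$. We have not optimized $C_0$ or the factors in (3).

*Proof.* **Step 1: weights.** For $0\le t\le\tau$, let $y(t)=ae^t$ and

$$
R=\frac{r(y-a)}{\beta y(y+r)},\qquad p=R',\qquad\varphi=R+p=\frac{r(r+a)}{\beta(y+r)^2}.
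$$

By (2), $R(0)=0$, $R(\tau)=1$ and

$$
p(\tau)=\frac{r(a(r+2)-1)}{\beta(r+1)^2}\ge0 .
$$

Also $p+p'=\varphi'<0$, so $e^tp(t)$ decreases. Thus $p$ is a probability density on $[0,\tau]$, and $p\le\varphi\le1/\beta$.

For a square-integrable, vector-valued $s$ on $[0,\tau]$, set $(Zs)(t)=\int_0^ts-s(t)$ and

$$
D(s)=\int_0^\tau s,\qquad A(s)=\int_0^\tau p\,Zs=\int_0^\tau(1-\varphi)s,
$$

$$
Q(s)=\int_0^\tau\Big(R+\frac p2\Big)\|s\|^2-\frac14\int_0^\tau p\,\|Zs-A(s)\|^2 .
$$

For $s$ on $[0,T]$, let $s^+(t)=s(t)$ and $s^-(t)=s(T-t)$ for $t\in[0,\tau]$. Define

$$
\mathcal E(s)=Q(s^+)+Q(s^-)+\int_\tau^{T-\tau}\|s\|^2,\qquad\bar d(s)=\int_0^Ts .
$$

The following lemma is proved after the theorem.

**Lemma 3.** *For square-integrable $s_1,\dots,s_N$ on $[0,T]$, let $j_n=\sum_{i<n}\mu^{n-i}\bar d(s_i)$. For the Nesterov form, let $j_n=\sum_{i\le n}\mu^{n-i+1}\bar d(s_i)$ instead. In both cases,*

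$$
\sum_{n<N}\|j_n+A(s_{n+1}^+)+A(s_n^-)\|^2\le4\sum_{n\le N}\mathcal E(s_n).
$$

**Step 2: noiseless paths.** Put $f=(\eta K/T)F$, $h=T/K$ and $\vartheta=\eta L$. The learners then take steps of size $h$ on $f$, and $\nabla f$ is $\kappa$-Lipschitz with $\kappa=1-\varepsilon$. We have

$$
\kappa h=\vartheta\le\varepsilon\beta^2/C_0 .
$$

We take $C_0\ge2$, so that $\vartheta\le\varepsilon/2$. Let $f^*$ and $\Delta_f$ be the rescaled $F^*$ and $\Delta$.

Let $x_n(t)$, $0\le t\le T$, be the linear interpolation of $K$ *noiseless* gradient steps from $w_n$. Let $s_n(t)$ be its velocity. Then

$$
\|\nabla f(x_n(t))+s_n(t)\|\le\vartheta\|s_n(t)\|.\tag{4}
$$

Write $e_n=d_n-\bar d(s_n)$. The meta update gives $w_{n+1}-x_n(T)=j_n+\rho_n$. Here $(\rho_n)$ is the convolution of $(e_n)$ with a nonnegative causal kernel of total mass $1/\beta$. Hence

$$
\rho^2:=\sum_{n<N}\|\rho_n\|^2\le\beta^{-2}\sum_{n<N}\|e_n\|^2.\tag{5}
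$$

To bound $e_n$, let $b=\eta\sigma\sqrt{K/B}$. Let $\delta_k$ be the root mean square distance between a learner and the noiseless path after $k$ steps. A learner's accumulated noise is a martingale with root mean square at most $b$. Therefore $\delta_k\le b+\vartheta\sum_{i<k}\delta_i$, which gives $\delta_k\le b(1+\vartheta)^k$. Averaging over learners reduces the martingale part to $b/\sqrt P$. Thus

$$
(\mathbb E\|e_n\|^2)^{1/2}\le\frac b{\sqrt P}+\vartheta\sum_{k<K}\delta_k\le b\Big(\frac1{\sqrt P}+e^{\eta LK}-1\Big).\tag{6}
$$

The next two steps hold on every sample path.

**Step 3: descent within blocks and ascent between them.** Define

$$
U_n=\int_0^\tau R\,(\|s_n^+\|^2+\|s_n^-\|^2)+\int_\tau^{T-\tau}\|s_n\|^2,\qquad V_n=\int_0^\tau p\,(\|s_n^+\|^2+\|s_n^-\|^2),
$$

$$
f_n^+=\int_0^\tau p(t)\big[f(x_n(t))+\tfrac12\|s_n^+(t)\|^2\big]dt,
$$

$$
f_n^-=\int_0^\tau p(t)\big[f(x_n(T-t))-\tfrac12\|s_n^-(t)\|^2\big]dt .
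$$

By (4), $\frac d{dt}f(x_n(t))\le-(1-\vartheta)\|s_n(t)\|^2$. Consequently

$$
f_n^+-f_n^-\ge(1-\vartheta)U_n+V_n/2.\tag{7}
$$

We also have $\|\nabla f\|^2\le2\kappa(f-f^*)$ and $\kappa\le(1-\vartheta)^2$. With (4), these give $\frac12\|s_n(t)\|^2\le f(x_n(t))-f^*$. Hence $f_1^+-f_N^-\le2\Delta_f$.

For points $x,x'$ with gradients $g,g'$, the smooth interpolation inequality [12] states

$$
f(x')-f(x)\le\tfrac12\langle g+g',x'-x\rangle+\tfrac\kappa4\|x'-x\|^2-\tfrac1{4\kappa}\|g'-g\|^2 .
$$

It follows by comparing the upper quadratic bound from $x$ with the lower quadratic bound from $x'$, at the point $\frac{x+x'}2+\frac{g'-g}{2\kappa}$.

Take $x=x_n(T-t)$ and $x'=x_{n+1}(t')$, with velocities $s$ and $s'$. Use $1/\kappa\ge1$, and replace $g,g'$ by $-s,-s'$. By (4), the replacement costs at most $\frac\vartheta4\|x'-x\|^2+2\vartheta(\|s\|^2+\|s'\|^2)$. Completing the square gives

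$$
\begin{aligned}
&f(x')+\tfrac12\|s'\|^2-f(x)+\tfrac12\|s\|^2\\
&\qquad\le\tfrac14\|x'-x-s-s'\|^2-\tfrac\varepsilon8\|x'-x\|^2+2\vartheta(\|s\|^2+\|s'\|^2).
\end{aligned}\tag{8}
$$

Let $\mathsf E_n$ denote the average over independent $t,t'$ with density $p$, for blocks $n$ and $n+1$. Put $U=\sum_{n\le N}U_n$, $V=\sum_{n\le N}V_n$, $G=U+V$, and

$$
X=\sum_{n<N}\mathsf E_n\|x'-x\|^2,\qquad\Psi=U+\frac V2-\frac14\sum_{n<N}\mathsf E_n\|x'-x-s-s'\|^2 .
$$

The average of the left side of (8) is $f_{n+1}^+-f_n^-$. Telescoping with (7) yields

$$
2\Delta_f\ge\Psi+\varepsilon X/8-2\vartheta G.\tag{9}
$$

**Step 4: two lower bounds on $\Psi$.** We have

$$
x'-x-s-s'=j_n+\rho_n+(Zs_{n+1}^+)(t')+(Zs_n^-)(t).
$$

Split the second moment of this vector into its squared mean and two variances. The variances are those subtracted in $Q$. Write $\mathcal E=\sum_n\mathcal E(s_n)$, so that $\mathcal E\le G$. Lemma 3 then gives

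$$
\Psi\ge\mathcal E-\tfrac14(2\sqrt{\mathcal E}+\rho)^2\ge-\rho\sqrt G-\rho^2/4.\tag{10}
$$

For the second bound, note that consecutive speeds in a block have ratio in $[1-\vartheta,1+\vartheta]$. Speeds at times at most $1/2$ apart therefore differ by a factor of at most $e^2$. Moreover $\tau\ge1-a\ge\beta$. Since $R(t)\ge(1-e^{-t})/(2\beta)$, we have $R(\beta/2)\ge1/6$. Comparing speeds on $[0,\beta/2]$ with those on $[\beta/2,\beta]$, and with the speed at $0$, gives

$$
V\le\frac{C_1}\beta U,\qquad V_n\ge\frac{e^{-4}}6\|\nabla f(w_n)\|^2,\qquad C_1=6(1+e^4).\tag{11}
$$

Now apply

$$
\|x'-x-s-s'\|^2\le(1+C_1/\beta)\|x'-x\|^2+2(1+\beta/C_1)(\|s\|^2+\|s'\|^2).
$$

With (11), this gives

$$
\Psi\ge\frac U2-\frac{C_1}{2\beta}X.\tag{12}
$$

**Step 5: conclusion.** Average (12) and (10), with weight $\varepsilon\beta/(4C_1)$ on (12). Insert the result into (9), where the terms in $X$ cancel. Since $U\ge\beta G/(2C_1)$, we obtain

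$$
2\Delta_f\ge\Big(\frac{\varepsilon\beta^2}{16C_1^2}-2\vartheta\Big)G-\rho\sqrt G-\frac{\rho^2}4 .
$$

Choose $C_0=64C_1^2$. Young's inequality gives

$$
G\le\frac{C\Delta_f}{\varepsilon\beta^2}+\frac{C\rho^2}{\varepsilon^2\beta^4}.
$$

Take expectations and use (5), (6) and (11). Substituting $f=(\eta K/T)F$ proves (3). ∎

*Proof of Lemma 3.* Both sides split over coordinates, so assume that the $s_n$ are scalar.

Let $z(t)=\int_0^ts$. Integration by parts gives

$$
\int_0^\tau p\,(Zs)^2=\int_0^\tau ps^2+\int_0^\tau(p+p')z^2-p(\tau)z(\tau)^2\le\int_0^\tau ps^2 .
$$

Hence

$$
Q(s)\ge\int_0^\tau\Big(R+\frac p4\Big)s^2+\frac{A(s)^2}4.\tag{13}
$$

The weight $R+p/4$ is positive on $[0,\tau]$. Thus $Q$ is the square of a Hilbert norm equivalent to the $L^2$ norm. In this proof and the next, we identify linear functionals with their representing vectors for $Q$.

Since $Zy=-a$ is constant, we have $A(y)=-a$. Also $D(y)=1-a$. Direct substitution gives $(R+p/2)y=\frac r2(1/\beta-\varphi)$. Therefore $\langle y,s\rangle=\frac r2(cD(s)+A(s))$, that is,

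$$
cD+A=2y/r.\tag{14}
$$

Put $q=-\langle D,A\rangle$. Pairing (14) with $D$ and with $A$ gives

$$
c\|D\|^2=q+2(1-a)/r,\qquad\|A\|^2=cq-2a/r.\tag{15}
$$

In particular $q>0$.

For the form $\mathcal E$, the initial, middle and final parts of $[0,T]$ are orthogonal. So the functional $\bar d$ has squared norm $\|\bar d\|^2=2\|D\|^2+r^2-1$. In both cases of Section 2, (15) yields

$$
c^2\|\bar d\|^2=2cq+\Lambda,\qquad\Lambda:=4+4a/r .
$$

Extend $(s_n)$ by zero and take its Fourier transform in $n$. By Parseval's identity, it suffices to show that the functional

$$
s\mapsto H\bar d(s)+e^{i\theta}A(s^+)+A(s^-)
$$

has squared norm at most $4$ for every $\theta$. Here $H=\mu/(e^{i\theta}-\mu)$, or $H=\mu e^{i\theta}/(e^{i\theta}-\mu)$ for the Nesterov form. The squared norm is

$$
\Theta(\theta)=|H|^2\|\bar d\|^2+2\|A\|^2-2q\operatorname{Re}(H+\overline He^{i\theta}).
$$

At $\theta=0$ we have $H=c$, and so $\Theta(0)=\Lambda-4a/r=4$.

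For general $\theta$, let $\chi=1-\cos\theta$. Then $|e^{i\theta}-\mu|^2=\beta^2+2\mu\chi$, and

$$
c^2-|H|^2=\frac{2\mu\chi c^2}{\beta^2+2\mu\chi},\qquad 2c-\operatorname{Re}(H+\overline He^{i\theta})=\frac{\mu\chi(4c+\zeta)}{\beta^2+2\mu\chi}.
$$

Here $\zeta=4+\beta-2\chi$, or $\zeta=\beta$ for the Nesterov form. It follows that

$$
4-\Theta(\theta)=\frac{2\mu\chi}{\beta^2+2\mu\chi}\big[\Lambda-q(2c+\zeta)\big].
$$

In both forms, $2c+\zeta\le(2+2\beta+\beta^2)/\beta$. The next lemma therefore completes the proof. ∎

**Lemma 4.** *For every $\mu\in(0,1)$, we have $q\le\beta\Lambda/(2+2\beta+\beta^2)$.*

*Proof.* Let $\ell=aD+(1-a)A$ and $\lambda=\|\ell\|^2$. Since $\ell(y)=0$, (14) gives $cD(\ell)+A(\ell)=0$. Combining this with $\ell(\ell)=\lambda$ and (2), we get $A(\ell)=cr\lambda$. On the other hand, (15) gives $A(\ell)=(q-2a(1-a))/r$. Thus

$$
q=2a(1-a)+cr^2\lambda.\tag{16}
$$

Apply (13) to $\ell$, and apply Cauchy–Schwarz to $\ell(s)=\int(1-(1-a)\varphi)s$. This gives

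$$
\frac1\lambda\ge\frac1I+\frac{c^2r^2}4,\qquad I=\int_0^\tau\frac{(1-(1-a)\varphi)^2}{R+p/4}\,dt.\tag{17}
$$

To estimate $I$, substitute $u=yR\in[0,1]$, for which $du=y\varphi\,dt$. Put $\gamma=\beta/r\le1/3$ and $m=1-\gamma u$. Then

$$
y=\frac{a+\beta u}m,\qquad\varphi=\frac{m^2}{(1-a)(1-\gamma)}.
$$

Consequently

$$
I=4(1-a)^2\gamma^2\int_0^1\Big(u-\frac{1-u}m\Big)^2\frac{du}W,\qquad W=3(1-a)(1-\gamma)u+m(a+\beta u).
$$

Since $1-u\le(1-u)/m\le1-(1-\gamma)u$, we obtain

$$
I\le4(1-a)^2\gamma^2J,\qquad J=\int_0^1\frac{\nu^2}W\,du,\qquad\nu=\max\{1-(2-\gamma)u,\ 2u-1\}.\tag{18}
$$

*The value of $J$ at $\mu=2/3$.* Here $9W=3+14u-u^2$. This is at least $3+40u/3$ on $[0,3/5]$, and at least $3+13u$ on $[0,1]$. Also $\nu^2\le(1-5u/3)_+^2+(2u-1)_+^2$. Hence

$$
\begin{aligned}
J&\le\frac{27}5\int_0^1\frac{(1-x)^2}{3+8x}dx+9\int_0^1\frac{x^2}{19+13x}dx\\
&=\frac{27}{2560}\Big(121\log\frac{11}3-120\Big)+\frac9{2197}\Big(361\log\frac{32}{19}-\frac{325}2\Big)\\
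&<0.393+0.106<\frac12 .
\end{aligned}
$$

*The case $\mu\ge2/3$.* Now $\gamma=\beta$ and

$$
W=1-2\beta+(6\beta-4\beta^2)u-\beta^2u^2 .
$$

As functions of $\beta\in[0,1/3]$, $W$ is positive and concave, and $\nu$ is nonnegative and convex. So $J$ is convex in $\beta$. It equals $1/3$ at $\beta=0$ and is at most $1/2$ at $\beta=1/3$. Therefore $J\le(2+3\beta)/6$.

By (17) and (18),

$$
\frac{16\beta^4}\lambda\ge\frac6{2+3\beta}+4\beta^2\mu^2 .
$$

By (16) and $\Lambda=8\mu$, the lemma is equivalent to

$$
\frac{16\beta^4}\lambda\ge\frac{4(2-\beta^2-\beta^3)}{3+2\beta}.
$$

The difference of the two right sides, multiplied by $3+2\beta$, is

$$
\frac{2-12\beta}{2+3\beta}+4\beta^2\big[\mu^2(3+2\beta)+1+\beta\big].
$$

For $\beta\le1/6$, both terms are nonnegative. For $\beta\ge1/6$, the first term is at least $1-6\beta$ and the bracket exceeds $9/4$. The sum is then at least $(1-3\beta)^2\ge0$.

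*The case $\mu\le2/3$.* Now $\gamma=a\le1/3$ and

$$
W=W_a=a+(4-8a+2a^2)u-(a-2a^2)u^2 .
$$

We have $W_a\ge a$ and $\partial_aW_a\le1-6u$. Therefore

$$
\frac1{W_a}\le\frac1{W_{1/3}}+\frac{1-3a}a(1-6u)_+ .
$$

Since $\nu\le1$ and $\nu$ is nondecreasing in $a$, it follows that

$$
J\le\frac12+\frac{1-3a}{12a}=\frac{r+5}{12}.
$$

By (17) and (18),

$$
\frac1\lambda\ge\frac{3(r+2)^4}{(r+1)^2(r+5)}+1\ge\frac{5r+16}2 .
$$

The last step uses

$$
6(r+2)^4-(5r+14)(r+1)^2(r+5)=(r^2-r/2-5)^2+\tfrac34r^2+8r+1>0 .
$$

Now (16) gives

$$
q\le\frac{2(r+1)}{(r+2)^2}+\frac{4r}{5r+16}\le\frac{4(r+1)^2}{5r^2+12r+8}=\frac{\beta\Lambda}{2+2\beta+\beta^2}.
$$

After clearing denominators, the second inequality reduces to $3r^4+5r^3+4r^2\ge0$. ∎

We draw three conclusions from Theorems 1 and 2.

- **The error independent of $P$ and $B$ has a threshold.** Below the limit, the right side of (3) vanishes as $N,B\to\infty$. Above it, the error can stay at $(a/r)^2M$. The range of delays left undecided has a width independent of $\eta$.
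- **One dimension is already the worst case.** Rotating or oscillating trajectories in higher dimensions do not lower $T(\mu)$.
- **The extremal objective changes at $\mu=2/3$.** For larger $\mu$, its descending part consists of two parabolas. For smaller $\mu$, a linear piece of length $r^2-1$ appears between them. This accounts for the two branches of $T$.

### 3.3 Comparison with K-AVG

• **Momentum creates the limit.** Without noise, K-AVG is gradient descent. Its gradients tend to zero for every $K$ when $\eta L\le1$. By Theorem 1, every $\mu>0$ loses this property. For small $\mu$ and small $\eta L$, the critical delay is approximately $4/(\eta L\mu^2)$.

• **The largest safe gain.** The speed-up over K-AVG in [1] comes from multiplying the effective step by $1/(1-\mu)$. Fix $t=\eta LK$, let $K\to\infty$, and define $\mu_*(t)$ by $T(\mu_*)=t$. Put $\Gamma_*(t)=1/(1-\mu_*(t))$. Then

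$$
\Gamma_*(t)=\frac2{1-e^{-t/2}}\quad(t\le2\log3),\qquad\Gamma_*(t)=1+\frac{2+o(1)}{\sqrt t}\quad(t\to\infty).
$$

By Theorem 2, M-AVG safely attains every gain in $(1,\Gamma_*(t))$ for large $K$. By Theorem 1, every linear meta rule with gain above $\Gamma_*(t)$ fails for large $K$. Outer learning rates, extra momentum buffers and predetermined schedules therefore cannot raise this bound.

### 3.4 Tuning guidelines

• **Switching from K-AVG to M-AVG.** Cong and Liu advise shortening the delay when momentum is added, on the basis of their upper bound. Our results give the corresponding rule for the algorithm itself. For small steps, a worst-case guarantee requires keeping $K$ below approximately $T(\mu)/(\eta L)$.

• **Adding learners.** They also advise raising $\mu$ with $P$. Theorem 1 holds for every $P$, so this advice has a ceiling. For long delays the ceiling is $\mu_*(\eta LK)$, which equals $(1+e^{-\eta LK/2})/2$ when $\eta LK\le2\log3$.

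## 4 Numerical Illustration

The table evaluates the formulas above and involves no training runs. It compares the limiting threshold on $\eta LK$ with the bound implied by the condition in [1].

| $\mu$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $(1-\mu)/2$ | 0.45 | 0.35 | 0.25 | 0.15 | 0.05 |
| $T(\mu)$ | 329.0 | 24.57 | 5.773 | 1.833 | 0.446 |

The ratio tends to $8$ as $\mu\to1$ and grows like $8/\mu^2$ as $\mu\to0$.

## 5 Conclusions

We have found the delay limit of block momentum on smooth nonconvex objectives in closed form. A scalar example attains it, and a matching convergence theorem holds in every dimension for both the classical and the Nesterov form. The same example bounds the safe gain of every linear meta rule.

The limit is exact as $\eta L\to0$. For a fixed step size, our theorems leave $O(T(\mu)/(1-\mu)^2)$ values of $K$ undecided. Closing this window remains open, as does finding the best dependence of (3) on $\mu$ and $\varepsilon$.
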